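# Finding the Shared Neurons from Two Samples per Client: Polynomial-Time Decomposition of Non-Degenerate Split Networks with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron-wise personalization in federated learning divides a hidden layer into shared and personalized neurons. The available theory takes this division as given. We show that it can be learned in polynomial time from polynomially many clients, each holding two labeled samples. In our model the inputs are standard Gaussian, and each client's regression function is a shared one-hidden-layer ReLU network plus a personalized part. The personalized part may contain any number of neurons with any activations, or subnetworks of any depth. We assume that scales are polynomially bounded, that each shared neuron is non-degenerate within each client's network, and that no direction is used by the personalized parts of nearly all clients. Under these conditions, a factor analysis of paired observations, called FedPair, returns the exact number of shared neurons and estimates their parameters up to an unavoidable sign. It never fits a personalized part. We also show that two is the smallest possible sample size for efficient statistical query algorithms. With one sample per client, they need exponentially many queries or exponentially fine precision. This holds under the same assumptions, with exact labels, one shared neuron and one personalized neuron.

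## 1. Introduction

Federated learning trains models on data held by many clients (McMahan et al., 2017). When the clients differ, a common remedy is to share part of a neural network and personalize the rest. Usually the designer chooses the shared part, one whole layer at a time.

Wang, Tang and Li (2023) argued that the division should run through a layer and should be determined by the data. In their FedSplit model, some hidden neurons are common to all clients and the others are private. They proved convergence and generalization bounds for a known division. To find the division they proposed FedFac, which applies factor analysis to locally trained weights, and they supported it by simulation. This leaves open the question on which the approach rests. Can the shared neurons be found efficiently, and how much data must a client hold for this to be possible?

There are two obvious approaches. The first is to learn each client's network and compare the results. It requires each client to have enough data to learn alone, which removes much of the reason to collaborate. The second is to pool the data. The pooled regression function, however, contains the personalized neurons of all clients. Its width is unbounded, and their contributions can cancel every low-order moment of a shared neuron.

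A simple calculation suggests another route. If a client has neurons with directions $w_i$, its Hermite moment of order $j+1$ has the form $\sum_i \tilde a_i w_i^{\otimes (j+1)}$. One sample per client gives access to the average of this tensor over clients. Two samples give access to the average of its square, and in particular to
$$
\mathbb E_c\Big\|\sum_i \tilde a_i\,\langle \xi,w_i^{\otimes j}\rangle\, w_i\Big\|^2
$$
for a test tensor $\xi$. Different clients cannot cancel in this expression. Within a client, a shared direction $w$ cannot be cancelled if it lies away from the span of the other directions. Hence $w^{\otimes j}$ is a common factor of a positive semidefinite matrix. That matrix may have enormous rank, but its trace is bounded, and this is enough to follow the factor to very high order.

We turn this observation into a method called FedPair and prove three results, all for standard Gaussian inputs.

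1. **Finding directions.** Two samples per client yield, in polynomial time, a list that approximates the direction of any ReLU neuron used non-degenerately, and with non-negligible effect, by a noticeable fraction of the clients. Apart from a moment bound, the other clients are arbitrary (Theorem 1).
2. **Recovering the decomposition.** Under the scale, non-degeneracy and heterogeneity conditions of Section 3.3, FedPair returns exactly one accurate estimate for each shared neuron and nothing else. The personalized parts may be deep networks, and need not be learnable (Theorem 2, the main result).
3. **One sample is not enough.** Under the same conditions, statistical query algorithms that see one sample per client need exponential resources, although polynomially many such samples determine the answer on the hard instances (Theorem 3).

Section 2 discusses earlier work. Section 3 presents the model, the method and its guarantees. Section 4 gives the lower bound, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

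## 2. Related Work

### 2.1 Split-personalization models

Layer-wise splitting was studied by Arivazhagan et al. (2019) and Collins et al. (2021), and channel-wise splitting by Shen et al. (2022). In these methods the split is prescribed. Wang et al. (2023) estimate it, by declaring a neuron shared when common factors explain much of its weight vector. We take from them the problem, the additive shared/personalized model, and the idea that sharing should appear as high communality in a factor model. Our factor analysis acts on paired observations, since local training on two samples is uninformative.

### 2.2 Shared representations and shared components

Much is known when all tasks depend on the input through one common low-dimensional subspace. See Kong et al. (2020), Tripuraneni et al. (2021) and Niu et al. (2024), and Collins et al. (2024) for ReLU networks. Multiplying two independent statistics from the same task is a standard device there; we follow Kong et al. (2020). These results recover a subspace, and their models have no personalized features outside it.

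For linear models, joint and individual components are separated by JIVE (Lock et al., 2013) and personalized PCA (Shi and Al Kontar, 2024). Our heterogeneity assumption plays the role of the misalignment condition in the latter work.

### 2.3 Learning a single ReLU network

Non-degenerate networks can be learned by tensor decomposition (Zhong et al., 2017). Awasthi et al. (2021) allow biases, using the fact that consecutive Hermite coefficients cannot both be small. Without non-degeneracy, signed networks are hard for correlational queries (Diakonikolas et al., 2020).

Implicit computation with high-order moments was introduced by Liu and Li (2022) and developed by Diakonikolas and Kane (2025). It led to fully polynomial algorithms for positive bias-free networks (Zheng, 2026; Diakonikolas et al., 2026). Liu and Yan (2027) allow a fixed number of negative output weights. The costs of these algorithms grow with the width of the target, which bounds the rank of its moment matrices. Our pooled function has no such bound and need not be a shallow network at all.

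We borrow several tools from this literature. The nested isometries and the sequential sampling of directions follow Zheng (2026) and Liu and Yan (2027). The latter also use extra tensor indices to remove an unknown subspace, and measure slope changes across candidate hyperplanes. Eigenvalue thresholding and exact sampling are familiar for matrix product states (Bakshi et al., 2025; Ferris and Vidal, 2012). Our random tensors are discretized iterated Wiener integrals (Itô, 1951). Unlike the complex Hermite estimators of Zheng (2026), their variance does not grow with the order.

What we add is the paired moment inequality that isolates a shared neuron from an unrestricted background (Lemma 3), the test that separates shared from personalized neurons, and the lower bound. We know of no earlier polynomial-time guarantee for recovering shared neurons in the presence of personalized ones with a local sample size independent of the dimension.

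## 3. The FedPair Methodology

### 3.1 Problem formulation

Let $d\ge2$, let $\sigma(t)=\max\{t,0\}$, and let $\varphi$ be the standard normal density. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm of a function.

Clients are drawn independently from an unknown population. Given a client $c$, its observations are i.i.d., with $x\sim N(0,I_d)$ and $\mathbb E[y\mid x,c]=f_c(x)$. The noise may depend on $x$ and $c$. We assume
$$
f_c(x)=\underbrace{\sum_{r=1}^{m}a_r\,\sigma(w_r^\top x-b_r)}_{\text{shared}}
+\underbrace{\sum_{q=1}^{m_c} g_{c,q}(P_{c,q}x)+\alpha_c(x)}_{\text{personalized}} .
\tag{1}
$$
Here $\|w_r\|=1$, the function $\alpha_c$ is affine, and $P_{c,q}$ is the orthogonal projector onto a subspace $E_{c,q}$. Each $g_{c,q}$ is an arbitrary square-integrable function, which we call a *module*. A single neuron is a module with a one-dimensional subspace. A deep subnetwork is a module whose subspace is spanned by its first-layer weights. Taking bias-free ReLU neurons throughout gives the two-layer FedSplit architecture.

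Since $\sigma(t)-\sigma(-t)=t$, a change of sign of $(w_r,b_r)$ can be absorbed into $\alpha_c$. We therefore measure error by the metric
$$
\varrho\big((w,b),(u,\beta)\big)=\min_{\iota=\pm1}\big(\|w-\iota u\|+|b-\iota\beta|\big).
$$

Running time counts real arithmetic operations, elementary functions, random draws and symmetric eigendecompositions. The notation $\mathrm{poly}$ denotes a polynomial of absolute degree.

### 3.2 Model estimation

FedPair has four steps. It uses an order $p\ge1$, a depth $k$, and other tuning parameters whose values are given in (5) and (7). Every mean is estimated by median-of-means, and each round uses new clients.

**Step 1: local tensors.** Put $M=(k+p+1)^2$. Given an input $x$, the client draws independent standard Gaussian vectors $\tilde z_1,\dots,\tilde z_M$ with average $\bar z$. It sets $z_i=\tilde z_i-\bar z+x/\sqrt M$ and defines
$$
S_\ell=\binom M\ell^{-1/2}\sum_{i_1<\dots<i_\ell}z_{i_1}\otimes\dots\otimes z_{i_\ell}.
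\tag{2}
$$
Let $S^{j,t}$ be $S_{j+t}$ arranged as a $d^j\times d^t$ matrix. For two observations $(x,y)$ and $(x',y')$ from the same client, with independent auxiliary draws, define the *paired moment matrix*
$$
R_j=\sum_{t\in\{p,\,p+1\}}\mathbb E\big[\,y\,y'\,S^{j,t}(S'^{\,j,t})^\top\big].
\tag{3}
$$
Neither (2) nor (3) is ever stored.

**Step 2: factor extraction.** Start from $U_0=1$. In round $j=1,\dots,k$, put $V_j=U_{j-1}\otimes I_d$. The server forms a symmetric estimate of $V_j^\top R_jV_j$, using labels clipped to $[-Y,Y]$. Let the columns of $Q_j$ be its orthonormal eigenvectors with eigenvalue at least $\tau$, and set $U_j=V_jQ_j$. Only the small matrices $Q_j$ are stored and broadcast.

Let $D_j$ be the number of columns of $U_j$. If $D_j=0$ or $D_j$ exceeds a bound $D$, the method returns an empty list. The columns of $U_j$ are the common factors of order $j$, and the *communality* of a unit vector $w$ is
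$$
\nu_j(w)=\|U_j^\top w^{\otimes j}\|^2 .
$$

**Step 3: sampling directions.** For $o=(i,i',\iota)\in[d]^2\times\{\pm1\}$, put
$$
\omega_o=\frac{e_i+\iota e_{i'}}{2\sqrt d},\qquad X_o=d\,\iota\, e_ie_{i'}^\top .
$$
Choose a standard basis vector $\xi_k$ of $\mathbb R^{D_k}$ uniformly. For $j=k,\dots,1$, draw $o_j=o$ with probability $\|(I\otimes\omega_o^\top)Q_j\xi_j\|^2$, and let $\xi_{j-1}$ be the selected vector $(I\otimes\omega_{o_j}^\top)Q_j\xi_j$ after normalization. Output a unit eigenvector for the largest eigenvalue of the symmetric part of $\bar X=k^{-1}\sum_jX_{o_j}$. Repeating this $J$ times gives a list of directions.

**Step 4: splitting.** Pair each listed direction $u$ with each bias $\beta$ in a grid. With $\chi(t)=e^{-t^2/(2h^2)}$, define
$$
\psi_{u,\beta}(x)=\frac{\chi''(u^\top x-\beta)}{\varphi(u^\top x)},\qquad
A_c(u,\beta)=\mathbb E[\,y\,\psi_{u,\beta}(x)\mid c\,].
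\tag{4}
$$
The quantity $A_c$ measures the change of slope of $f_c$ across the hyperplane $u^\top x=\beta$. Its mean and variance over clients are
$$
\mu=\mathbb E[y\psi(x)],\qquad \Sigma=\mathbb E[y\psi(x)\,y'\psi(x')]-\mu^2 ,
$$
so both can be estimated from pairs.

Accept a candidate if $|\hat\mu|\ge\gamma$ and $\hat\Sigma\le2\eta^2$. Group accepted candidates that lie within $\varrho$-distance $2\varepsilon$ of each other. From each group, return the candidate with the largest $|\hat\mu|$, with output weight $\hat\mu$.

### 3.3 Theoretical properties

We begin with Steps 1–3, which need very little structure.

**Definition 1 (Strength).** A unit vector $w$ has strength at least $s$ at order $p$ if every $f_c$ can be written as $a_c\sigma(w^\top x-b_c)$ plus finitely many modules plus an affine function, in such a way that
$$
\mathbb E_c\left[\frac{a_c^2\,\varphi(b_c)^2\,\Delta_c^2}{1+|b_c|}\right]\ge s .
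$$
Here $\Delta_c$ is the distance from $w^{\otimes p}$ to the span of the spaces $E^{\otimes p}$, as $E$ ranges over the subspaces of those modules.

The weight and bias may vary across clients. A client with $a_c=0$ may have any square-integrable regression function.

**Theorem 1 (Finding directions).** *Let $p\ge1$ be an integer, $B\ge1$ and $s,\varepsilon,\delta\in(0,1)$. Suppose the inputs are standard Gaussian and $\mathbb Ey^4\le B^4$. Steps 1–3 use two observations per client, and their number of clients and running time are*
$$
\mathrm{poly}\big(d^p,B,1/s,1/\varepsilon,\log(1/\delta)\big).
$$
*For each fixed unit vector $w$ of strength at least $s$ at order $p$, with probability at least $1-\delta$ the list contains a vector within $\varepsilon$ of $w$ or $-w$.*

The proof is in Supplementary Materials A. To recover the decomposition itself we use three assumptions, with known parameters $p$, $B\ge1$ and $\gamma\in(0,1]$.

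**Assumption 1 (Scale).** We have $\mathbb Ey^4\le B^4$. Every client satisfies $\sum_r|a_r|+\sum_q\|g_{c,q}\|_2\le B$. Every shared neuron satisfies $|a_r|\varphi(b_r)\ge\gamma$.

**Assumption 2 (Non-degeneracy).** For every client $c$ and every $r$, the tensor $w_r^{\otimes p}$ has distance at least $\gamma$ from the span of the tensors $w_{r'}^{\otimes p}$, $r'\ne r$, and the spaces $E_{c,q}^{\otimes p}$, $q\le m_c$.

**Assumption 3 (Heterogeneity).** For every unit vector $u$, with probability at least $\gamma$ over the client, $u$ has distance at least $\gamma$ from each $E_{c,q}$.

Assumption 2 concerns one client at a time, and imposes no separation among the personalized modules. For $p=1$, it says that a shared direction is not nearly a linear combination of that client's other first-layer weights. Larger $p$ allows more neurons than dimensions. For example, suppose $d\ge16$ and a client has at most $d^K$ neurons, whose directions have pairwise inner products at most $d^{-1/4}$ in absolute value. For integer $K$, Gershgorin's theorem gives distance at least $1/\sqrt2$ at $p=4K+1$. Without any such condition, the problem would include learning a general signed network.

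Some form of Assumption 3 is needed for identifiability. A personalized neuron that is identical in all clients cannot be distinguished from a shared one.

**Theorem 2 (Recovery of the decomposition).** *Consider model (1) with standard Gaussian inputs, under Assumptions 1–3. Let $\varepsilon,\delta\in(0,1)$. FedPair uses two observations per client, and its number of clients and running time are*
$$
\mathrm{poly}\big(d^p,B,1/\gamma,1/\varepsilon,\log(1/\delta)\big).
$$
*With probability at least $1-\delta$, it returns exactly $m$ triples $(\hat a_r,\hat w_r,\hat b_r)$, and after relabeling*
$$
\varrho\big((\hat w_r,\hat b_r),(w_r,b_r)\big)\le\varepsilon,\qquad |\hat a_r-a_r|\le\varepsilon\qquad(r=1,\dots,m).
$$
*The method is not given $m$ or any description of the modules.*

The proof is in Supplementary Materials B. For fixed $p$, the cost is polynomial in all the other parameters, including the conditioning. The number, depth and complexity of the personalized modules enter only through $B$ and $\gamma$.

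The theorem also covers a fixed, arbitrarily chosen set of $C$ clients that satisfies the assumptions under the uniform distribution. If the method draws $N$ clients and $C\ge N^2/\delta$, then no client is drawn twice, except with probability $\delta$.

Finally, the result is useful to a new client. Subtracting the estimated shared network from $f_c$ leaves its personalized modules, an affine function, and an error of $L^2$ norm at most $25(B/\gamma)^2\varepsilon$. The client is then left with only its own part to learn.

## 4. The Necessity of Paired Observations

A *statistical query on $n$ samples* is a function of $n$ observations from one random client, with values in $[-1,1]$. An oracle of tolerance $\zeta$ returns its expectation up to an error of at most $\zeta$ (Kearns, 1998). Queries may be adaptive. The case $n=1$ describes methods that use the data only through approximate averages over pooled observations, such as averaged gradients of a global model.

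FedPair only estimates means of statistics with polynomially bounded second moments. After clipping, rescaling and averaging over the auxiliary draws, these are queries on two samples with inverse-polynomial tolerance. With one sample the situation is entirely different.

**Theorem 3 (One sample per client).** *For all sufficiently large $d$, there is a family of $\lceil2^{d/50}\rceil$ populations with the following properties.*

*(a) Each follows model (1) with standard Gaussian inputs and exact labels $y=f_c(x)$. Each client has one shared ReLU neuron, one personalized ReLU neuron and a personalized intercept. Assumptions 1–3 hold with $p=1$, $B=2d^{24}$ and $\gamma=d^{-25}$.*

*(b) Let a randomized algorithm make at most $q$ queries on one sample with tolerance $\zeta$, and output at most $J$ vectors. For a uniformly chosen population and a suitable valid oracle, the probability that some output has distance less than $1/2$ from $w_1$ or $-w_1$ is at most*
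$$
\big(2q/\zeta^2+J\big)\,2^{-d/50}.
$$

*(c) With unrestricted computation, $\mathrm{poly}(d)$ clients with one observation each identify the population with probability at least $0.99$.*

The proof is in Supplementary Materials C. It follows the hidden-subspace method (Diakonikolas et al., 2017, 2020), with moment matching by duality (compare Diakonikolas et al., 2021) and the correlation argument of Feldman et al. (2017). The main task is to hide the shared neuron from nonlinear functions of the label as well as from the label itself. We do so by correlating each client's personalized neuron with its intercept.

By Theorem 2, these populations are solved in $\mathrm{poly}(d)$ time from pairs. Thus, for statistical query algorithms, knowing which two observations came from the same client changes the cost from exponential to polynomial.

## 5. Conclusion and Discussion

Under Gaussian inputs and Assumptions 1–3, the division into shared and personalized neurons can be learned in polynomial time. No client needs enough data to fit a model, and the personalized parts never have to be estimated. Two samples per client suffice, while one does not suffice for efficient statistical query algorithms.

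The results have several limitations. First, the polynomials have large degree, so FedPair is a proof of tractability and is not ready for practical use. We do not analyze FedFac itself. Second, Theorem 2 uses a common Gaussian input distribution. Theorem 1 also covers client-specific input means known to the clients, because centering preserves the form of Definition 1 and shifts the biases $b_c$. Unknown covariate shift remains open. Third, the shared and personalized parts are added together, so a personalized module cannot take a shared neuron as input. Last, Theorem 3 concerns statistical queries and does not rule out every efficient algorithm.

## Supplementary Materials

We repeatedly use the median-of-means bound. A mean with variance at most $v$ can be estimated within $t$, with failure probability $\delta'$, from $O((1+v/t^2)\log(2/\delta'))$ independent draws.

### A. Proof of Theorem 1

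Set
$$
\begin{gathered}
k=\lceil32d^2/\varepsilon^2\rceil,\qquad L=k+p+1,\qquad \lambda=\frac{s}{2L^3},\qquad \tau=\frac{\lambda}{3k},\\
D=\frac{4B^2}{\tau},\qquad Y=\frac{16B^3}{\tau},\qquad J=\lceil 8D\log(2/\delta)\rceil .
\end{gathered}
\tag{5}
$$
Thus $M=L^2$. Let $H_\ell$ be the orthonormal Hermite polynomials for $Z\sim N(0,1)$. For $\ell\ge2$, two integrations by parts give
$$
\kappa_\ell(b):=\mathbb E[\sigma(Z-b)H_\ell(Z)]=\frac{\varphi(b)H_{\ell-2}(b)}{\sqrt{\ell(\ell-1)}} .
$$

**Lemma 1.** *Let $2\le\ell\le L$.*

*(a) The entries of $S_\ell$ are orthonormal random variables. Hence $\|\mathbb E[WS_\ell]\|^2\le\mathbb EW^2$ for every square-integrable $W$.*

*(b) If $\alpha$ is affine, then $\mathbb E[\alpha(x)S_\ell]=0$. If $g(Px)$ is a module with subspace $E$, then $\mathbb E[g(Px)S_\ell]\in E^{\otimes\ell}$.*

*(c) For a unit vector $w$, we have $\mathbb E[\sigma(w^\top x-b)S_\ell]=\pi_\ell\kappa_\ell(b)w^{\otimes\ell}$, where $\pi_\ell^2=\prod_{i=0}^{\ell-1}(1-i/M)\ge1/2$.*

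*Proof.* The average $\bar z$ is independent of the differences $\tilde z_i-\bar z$ and has the same law as $x/\sqrt M$. So the $z_i$ are independent standard Gaussian vectors, and $x=M^{-1/2}\sum_iz_i$.

Each summand of (2) has orthonormal entries. Two different summands are uncorrelated, since some $z_i$ occurs in only one of them. Bessel's inequality completes (a).

Multiplying a summand by a constant, or by one coordinate of one $z_i$, leaves an unpaired factor because $\ell\ge2$. This proves the affine statement. For a module, write $z_i=Pz_i+(I-P)z_i$. The vectors $(I-P)z_i$ are centered, mutually independent, and independent of all the $Pz_i$. Every term containing one of them has mean zero, which proves (b).

By (b), the expectation in (c) is a multiple of $w^{\otimes\ell}$. Put $Z_i=w^\top z_i$ and $Z=w^\top x$. Then
$$
\mathbb E[Z_1\cdots Z_\ell\mid Z]=M^{-\ell/2}\sqrt{\ell!}\,H_\ell(Z),
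$$
because both sides have inner product $(t/\sqrt M)^\ell e^{t^2/2}$ with $e^{tZ}$ for every real $t$. The multiple is therefore $\binom M\ell^{1/2}M^{-\ell/2}\sqrt{\ell!}\,\kappa_\ell(b)=\pi_\ell\kappa_\ell(b)$. Finally, $\pi_\ell^2\ge1-\ell^2/(2M)\ge1/2$. ∎

**Lemma 2.** *For $\ell\ge2$ and all real $b$,*
$$
\kappa_\ell(b)^2+\kappa_{\ell+1}(b)^2\ge\frac{\varphi(b)^2}{(\ell+1)^3(1+|b|)} .
$$

*Proof.* Evaluate all polynomials at $b$. The recurrence $bH_n=\sqrt{n+1}\,H_{n+1}+\sqrt n\,H_{n-1}$ gives, by induction, the Christoffel–Darboux identity
$$
\sum_{i=0}^nH_i^2=(n+1)(H_n^2+H_{n+1}^2)-b\sqrt{n+1}\,H_nH_{n+1}.
$$
The left side is at least $1$. The right side is at most $(n+1)(1+|b|)(H_n^2+H_{n+1}^2)$. Take $n=\ell-2$ and use the formula for $\kappa_\ell$. ∎

**Lemma 3 (Paired moment inequality).** *For $1\le j\le k$, the matrix $R_j$ is positive semidefinite and $\operatorname{tr}R_j\le2B^2$. If $w$ has strength at least $s$, then*
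$$
\xi^\top R_j\,\xi\ge\lambda\,\langle\xi,w^{\otimes j}\rangle^2\qquad\text{for all }\xi\in(\mathbb R^d)^{\otimes j}.
\tag{6}
$$

*Proof.* Put $T_c^t=\mathbb E[yS^{j,t}\mid c]$. The two observations are independent given $c$, so
$$
R_j=\sum_t\mathbb E_c\big[T_c^t(T_c^t)^\top\big].
$$
This is positive semidefinite. By Lemma 1(a), applied given $c$, its trace is at most $2\mathbb Ey^2\le2B^2$.

Use the decomposition in Definition 1. By Lemma 1(b,c),
$$
(T_c^t)^\top\xi=\pi_{j+t}\,a_c\,\kappa_{j+t}(b_c)\,\langle\xi,w^{\otimes j}\rangle\,w^{\otimes t}+N_t ,
$$
where $N_t$ lies in the span of the spaces $E^{\otimes t}$ of the modules.

For $t=p$, the distance from $w^{\otimes t}$ to this span is $\Delta_c$. For $t=p+1$ it is at least $\Delta_c$. Indeed, contracting the last index with $w$ does not increase norms, sends $w^{\otimes(p+1)}$ to $w^{\otimes p}$, and maps $E^{\otimes(p+1)}$ into $E^{\otimes p}$. Hence
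$$
\sum_t\|(T_c^t)^\top\xi\|^2\ge\tfrac12a_c^2\Delta_c^2\big(\kappa_{j+p}(b_c)^2+\kappa_{j+p+1}(b_c)^2\big)\langle\xi,w^{\otimes j}\rangle^2 .
$$
Apply Lemma 2, use $j+p+1\le L$, and average over $c$. ∎

**Lemma 4.** *Fix $Q_1,\dots,Q_{j-1}$, each with at most $D$ orthonormal columns. With probability at least $1-\delta/(2k)$, the matrix $V_j^\top R_jV_j$ can be estimated within $\tau/2$ in operator norm. The number of clients and the time are $\mathrm{poly}(d^p,k,B,1/\tau,\log(1/\delta))$.*

*Proof.* **Bias.** Let $\bar y$ be the clipped label and $\bar T_c^t=\mathbb E[\bar yS^{j,t}\mid c]$. Since $|y-\bar y|\le y^2/Y$, Lemma 1(a) gives $\mathbb E_c\|T_c^t-\bar T_c^t\|^2\le B^4/Y^2$. Both $\mathbb E_c\|T_c^t\|^2$ and $\mathbb E_c\|\bar T_c^t\|^2$ are at most $B^2$. By Cauchy–Schwarz, clipping changes $R_j$ by at most $4B^3/Y=\tau/4$ in operator norm.

**Variance.** Each client reports
$$
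\bar y\bar y'\sum_t(V_j^\top S^{j,t})(V_j^\top S'^{\,j,t})^\top .
$$
The matrices $V_j^\top S^{j,t}$ and $V_j^\top S'^{\,j,t}$ are independent, and each has orthonormal entries. So each entry of the $t$-th product has second moment $d^t$. Each entry of the report therefore has second moment at most $4Y^4d^{p+1}$.

Estimate every entry within $\tau/(4Dd)$ and symmetrize. The matrix has at most $Dd$ rows and a symmetric mean, so the sampling error is at most $\tau/4$.

**Computation.** Let $\tilde Q_i=Q_i$ for $i<j$, and let $\tilde Q_i$ be an identity matrix for $i\ge j$. Put $\mathbf s_0(n)=1$ for all $n$ and $\mathbf s_i(0)=0$ for $i\ge1$. Define
$$
\mathbf s_i(n)=\mathbf s_i(n-1)+\tilde Q_i^\top\big(\mathbf s_{i-1}(n-1)\otimes z_n\big).
$$
The two terms account for increasing index tuples that omit $n$ and those that end at $n$. By induction, $\mathbf s_{j+t}(M)$ lists the entries of $\binom M{j+t}^{1/2}V_j^\top S^{j,t}$. There are at most $LM$ updates, on vectors of length at most $Dd^{p+2}$. ∎

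**Lemma 5 (Communality).** *Suppose that every estimate in Step 2 has error at most $\tau/2$, and that $w$ has strength at least $s$. Then $1\le D_j\le D$ for all $j$, and $\nu_k(w)\ge1/2$.*

*Proof.* Each $U_j$ has orthonormal columns. On every retained eigenvector, the quadratic form of $V_j^\top R_jV_j$ is at least $\tau/2$. The trace bound gives $D_j\tau/2\le2B^2$, so $D_j\le D$.

Let $e=(I-Q_jQ_j^\top)V_j^\top w^{\otimes j}$. Since $\|V_j^\top w^{\otimes j}\|^2=\nu_{j-1}(w)$, we have $\|e\|^2=\nu_{j-1}(w)-\nu_j(w)$.

If $e\ne0$, put $\xi=V_je/\|e\|$, so that $\langle\xi,w^{\otimes j}\rangle=\|e\|$. The vector $e$ lies in the discarded eigenspace, and hence $\xi^\top R_j\xi\le3\tau/2$. Now (6) gives
$$
\|e\|^2\le\frac{3\tau}{2\lambda}=\frac1{2k}.
$$
Since $\nu_0(w)=1$, we obtain $\nu_j(w)\ge1-j/(2k)$. In particular $D_j\ge1$. ∎

**Lemma 6.** *If $\nu_k(w)\ge1/2$, one run of Step 3 returns a vector within $\varepsilon$ of $w$ or $-w$ with probability at least $1/(8D_k)$.*

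*Proof.* Direct expansion gives
$$
\sum_o\omega_o\omega_o^\top=I,\qquad\sum_o\langle\omega_o,w\rangle^2X_o=ww^\top,\qquad\|X_o\|=d .
$$
The first identity shows that the probabilities in Step 3 sum to one. For $\mathbf o=(o_1,\dots,o_k)$, put $\Omega_{\mathbf o}=\omega_{o_1}\otimes\dots\otimes\omega_{o_k}$. The normalizations telescope, so Step 3 draws $\mathbf o$ with probability $\|U_k^\top\Omega_{\mathbf o}\|^2/D_k$.

Call $\mathbf o$ good if $\|\bar X-ww^\top\|\le\varepsilon/2$. Put $\Pi=\sum_{\mathbf o\text{ good}}\Omega_{\mathbf o}\Omega_{\mathbf o}^\top$, so that $0\preceq\Pi\preceq I$.

Let $W=w^{\otimes k}$. Under the probability weights $\langle W,\Omega_{\mathbf o}\rangle^2$, the $X_{o_j}$ are i.i.d. with mean $ww^\top$. Thus $\mathbb E\|\bar X-ww^\top\|^2\le d^2/k\le\varepsilon^2/32$. Markov's inequality gives $W^\top(I-\Pi)W\le1/8$.

Let $\bar W$ be the normalized projection of $W$ onto the range of $U_k$. By Cauchy–Schwarz for the forms $\Pi$ and $I-\Pi$,
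$$
\frac1{\sqrt2}\le\langle\bar W,W\rangle\le\sqrt{\bar W^\top\Pi\bar W}+\frac1{\sqrt8}.
$$
So $\bar W^\top\Pi\bar W\ge1/8$. The probability of a good draw is $\operatorname{tr}(U_k^\top\Pi U_k)/D_k\ge1/(8D_k)$.

Finally, let $u$ be the output of a good draw, and let $\vartheta$ be its angle with $w$. The matrix $N=ww^\top-uu^\top$ satisfies $\langle N,\bar X\rangle\le0$ and $\|N\|=\sqrt2\sin\vartheta$. Therefore
$$
\sin^2\vartheta=\langle N,ww^\top\rangle\le\langle N,ww^\top-\bar X\rangle\le\frac{\varepsilon\sin\vartheta}{\sqrt2}.
$$
It follows that $\min_\pm\|u\pm w\|\le\sqrt2\sin\vartheta\le\varepsilon$. ∎

**Proof of Theorem 1.** Apply Lemma 4 in each round, conditionally on the earlier rounds. All estimates are accurate with probability at least $1-\delta/2$. On that event, Lemmas 5 and 6 show that all $J$ runs fail with probability at most $e^{-J/(8D)}\le\delta/2$. The resource bound follows from (5), Lemma 4 and $p\le d^p$. ∎

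### B. Proof of Theorem 2

We may assume $\varepsilon\le\gamma/(10p)$. Set
$$
b_*=\sqrt{2\log(B/\gamma)},\quad\Gamma=\frac{5B}\gamma,\quad\eta=\frac{\gamma\varepsilon}8,\quad h=\frac{\eta\varepsilon^3}{B\Gamma},\quad\varepsilon_0=\frac{h\eta}{B\Gamma}.
\tag{7}
$$
The grid in Step 4 covers $[-b_*,b_*]$ with spacing at most $\varepsilon_0/2$. Note that $b_*+3\le\Gamma$ and $h\le1/2$.

Assumption 1 gives $|b_r|\le b_*$, $|a_r|\ge2\gamma$ and $m\le B/\gamma$. For vectors of norm at most one, $\|w^{\otimes p}-v^{\otimes p}\|\le p\|w-v\|$. Assumption 2 therefore gives
$$
\|w_r\pm w_{r'}\|\ge10\varepsilon\quad(r\ne r'),\qquad\operatorname{dist}(w_r,E_{c,q})\ge10\varepsilon .
\tag{8}
$$

**Lemma 7.** *Let $\|u\|=1$, $|\beta|\le b_*$ and $\psi=\psi_{u,\beta}$.*

*(a) We have $|\psi|\le\Gamma^2/h^2$, and $\psi$ is orthogonal to affine functions.*

*(b) For a unit vector $w$, put $K=\mathbb E[\sigma(w^\top x-b)\psi(x)]$ and $\varrho=\varrho((w,b),(u,\beta))$. Then $0\le K\le1$ and*
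$$
1-(\Gamma\varrho/h)^2\le K\le\Gamma h/\varrho .
$$

*(c) If $g(Px)$ is a module whose subspace has distance $t>0$ from $u$, then $|\mathbb E[g(Px)\psi(x)]|\le\Gamma h\|g\|_2/t^3$.*

*Proof.* (a) Write $u^\top x=\beta+hz$. Since $(\beta+hz)^2/2\le\beta^2+z^2/4$,
$$
|\psi|\le\sqrt{2\pi}\,e^{\beta^2}h^{-2}\,|z^2-1|e^{-z^2/4}\le3e^{\beta^2}h^{-2}\le\Gamma^2/h^2 .
$$
For square-integrable $f$, put $F(z)=\mathbb E[f(x)\mid u^\top x=z]$. Then $\mathbb E[f\psi]=\int F(z)\chi''(z-\beta)\,dz$, which vanishes when $F$ is affine.

(b) Put $\rho=\langle w,u\rangle$ and $v=1-\rho^2+\rho^2h^2\in[h^2,1]$. For the given neuron, $F''(z)$ equals $\rho^2$ times the $N(0,1-\rho^2)$ density at $\rho z-b$. If $|\rho|=1$, it is a point mass. Two integrations by parts and a Gaussian convolution give
$$
K=\frac{\rho^2h}{\sqrt v}\exp\Big(-\frac{(b-\rho\beta)^2}{2v}\Big)\in[0,1].
$$
This is unchanged when $(w,b)$ changes sign.

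For the upper bound, choose the sign so that $\rho\ge0$, and put $n=|b-\rho\beta|/\sqrt v$. Since $1-\rho\le v\le\sqrt v$, we have $\|w-u\|\le\sqrt{2v}$ and $|b-\beta|\le(n+b_*)\sqrt v$. Hence
$$
\varrho K\le h(\sqrt2+b_*+n)e^{-n^2/2}\le(b_*+3)h\le\Gamma h .
$$

For the lower bound, we may assume $\varrho\le h/\Gamma$. Choose the sign that attains $\varrho$. Then $1-\rho^2\le\varrho^2$, $v\le h^2+\varrho^2$ and $|b-\rho\beta|\le(1+b_*)\varrho$. Thus
$$
K\ge(1-\varrho^2)\Big(1-\frac{\varrho^2}{2h^2}\Big)\Big(1-\frac{(1+b_*)^2\varrho^2}{2h^2}\Big)\ge1-\frac{\Gamma^2\varrho^2}{h^2}.
$$

(c) Expand $\psi=\sum_{\ell\ge2}\psi_\ell H_\ell(u^\top x)$. Integration by parts gives
$$
\psi_\ell=\sqrt{\ell(\ell-1)}\int\chi(z-\beta)H_{\ell-2}(z)\,dz .
$$
The Cramér–Indritz inequality states that $|H_n(z)|\le e^{z^2/4}$ for all $n$ and all real $z$ (Indritz, 1961). Since $z^2/4\le\beta^2/2+(z-\beta)^2/2$, it yields
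$$
|\psi_\ell|\le\ell\,e^{\beta^2/2}\frac{\sqrt{2\pi}\,h}{\sqrt{1-h^2}}\le3\ell hB/\gamma .
$$
Put $\rho=\|Pu\|$, so that $1-\rho^2=t^2$. Conditioning on $Px$ sends the functions $H_\ell(u^\top x)$ to orthogonal functions of norms $\rho^\ell$. Also $\sum_\ell\ell^2\rho^{2\ell}\le2/t^6$. Therefore
$$
\|\mathbb E[\psi\mid Px]\|_2\le\frac{3\sqrt2\,hB}{\gamma t^3}\le\frac{\Gamma h}{t^3}.
$$
Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 2.** Regard the other shared neurons as modules. By Assumptions 1 and 2, each $w_r$ then has strength at least $\gamma^4/\Gamma$. Apply Theorem 1 with accuracy $\varepsilon_0/2$ and failure probability $\delta\gamma/(2B)$. With probability at least $1-\delta/2$, every shared neuron has a candidate within $\varrho$-distance $\varepsilon_0$.

By Lemma 7(a) and $\mathbb Ey^4\le B^4$, the statistics in Step 4 have polynomially bounded second moments. Polynomially many new clients therefore give
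$$
|\hat\mu-\mu|\le\eta,\qquad|\hat\Sigma-\Sigma|\le\eta^2
$$
for all candidates, with probability at least $1-\delta/2$. We work on these two events.

Fix a candidate $(u,\beta)$. Call a shared neuron *far* if its $\varrho$-distance from the candidate is at least $\varepsilon$. Call a module *far* if its subspace has distance at least $\varepsilon$ from $u$. By Lemma 7 and Assumption 1, for every client,
$$
\text{the far terms contribute at most }B\Gamma h/\varepsilon^3=\eta\text{ to }A_c\text{ in absolute value.}
\tag{9}
$$

*Candidates far from all shared neurons are rejected.* By Assumption 3 and (9), we have $|A_c|\le\eta$ with probability at least $\gamma$. If $|\hat\mu|\ge\gamma$, then $|\mu|\ge\gamma-\eta$, and so
$$
\Sigma\ge\gamma(\gamma-2\eta)^2\ge\gamma^3/4>3\eta^2 .
$$
Thus $\hat\Sigma>2\eta^2$.

*Every shared neuron has an accepted candidate.* Suppose a candidate lies within $\varepsilon$ of neuron $r$. By (8), all other shared neurons and all modules are far, for every client. So $|A_c-a_rK|\le\eta$, where $K\in[0,1]$ does not depend on $c$. Hence
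$$
\hat\Sigma\le2\eta^2,\qquad|\hat\mu-a_rK|\le2\eta .
\tag{10}
$$
If the candidate lies within $\varepsilon_0$, then $|a_r|(1-K)\le B(\Gamma\varepsilon_0/h)^2\le\eta$. It therefore has $|\hat\mu|\ge|a_r|-3\eta\ge\gamma$ and is accepted.

*The output is correct.* Accepted candidates near the same neuron are within $2\varepsilon$ of each other. By (8), those near different neurons are at least $8\varepsilon$ apart. So there are exactly $m$ groups. The representative of group $r$ has $|\hat\mu|\ge|a_r|-3\eta>2\eta$. By (10), its $\hat\mu$ has the sign of $a_r$ and satisfies $|\hat\mu|\le|a_r|+2\eta$. Thus $|\hat\mu-a_r|\le3\eta\le\varepsilon$. The resource bound follows from (7) and Theorem 1. ∎

For the statement about new clients, align the signs of the estimates, which changes the network by an affine function. Since $\sigma$ is 1-Lipschitz, the remaining $L^2$ error is at most $B\varepsilon+m\varepsilon(1+b_*)\le\Gamma^2\varepsilon$.

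### C. Proof of Theorem 3

Throughout this section $d$ exceeds an absolute constant, and $z\sim N(0,I_2)$ has density $\varphi_2$. Let $\mathcal T$ be the space of polynomials on $\mathbb R^2$ of degree at most $d$ with Gaussian mean zero. Give it the norm
$$
\|T\|_*=\Big(\int (T\varphi_2)^2\,dz\Big)^{1/2}.
$$
Let $\mathcal F$ consist of the functions
$$
\Phi(z)=\sigma(z_1)+a\,\sigma(v^\top z-b),\qquad|a|=d^8,\quad b\ge0,\quad\|v\|=1,\quad|v_2|\ge d^{-8}.
$$

**Lemma 8.** *Let $T\in\mathcal T$ with $\|T\|_*=1$.*

*(a) For all $\Phi\in\mathcal F$ and $1\le j\le d$, we have $|\mathbb E[T\Phi^j]|\le d^{10j}$.*

*(b) Some $\Phi\in\mathcal F$ satisfies $\mathbb E[T\Phi]\ge1$.*

*Proof.* Let $G$ be $\varphi_2$ times a polynomial of degree at most $n$. Then $G$ is a combination of Hermite functions. These are orthogonal eigenfunctions of $-\Delta+\|z\|^2$, with eigenvalues at most $2n+2$. Hence
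$$
\int\big(\|\nabla G\|^2+\|z\|^2G^2\big)\le(2n+2)\int G^2 .
\tag{11}
$$
Take $G=T\varphi_2$. Apply (11) repeatedly, using $(1+\|z\|^2)G^2=G^2+(z_1G)^2+(z_2G)^2$. For $i\le d+2$ this gives
$$
\int(1+\|z\|^2)^iG^2\le\prod_{n=d}^{d+i-1}(2n+3)\le(9d)^i .
$$
Since $\int(1+\|z\|^2)^{-2}dz=\pi$, Cauchy–Schwarz yields
$$
\mathbb E\big[|T|\,\|z\|^j\big]\le C_j:=16d\,(3\sqrt d)^j\qquad(1\le j\le d).
\tag{12}
$$
Part (a) follows from $|\Phi|\le2d^8\|z\|$.

For (b), let $\hat G(\xi)=\mathbb E[Te^{-\mathrm i\xi^\top z}]$. By Plancherel and (11), $\int|\hat G|^2=4\pi^2$, and at least half of this mass lies in the disk $\|\xi\|^2\le8d$. So there are a unit vector $v$ and $0\le t\le\sqrt{8d}$ with $|\hat G(tv)|\ge1/(2\sqrt d)$.

Put $\Lambda(v,b)=\mathbb E[T\sigma(v^\top z-b)]$. Let $\Lambda_*\le C_1$ be the supremum of $|\Lambda|$ over all unit vectors and all $b\ge0$. Since $\sigma(s-b)\le|s|^3/b^2$, we have $|\Lambda(v,b)|\le\min\{\Lambda_*,C_3/b^2\}$. Thus $\int_0^\infty|\Lambda(\pm v,b)|\,db\le2\sqrt{\Lambda_*C_3}$.

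Taylor's formula gives
$$
e^{-\mathrm its}=1-\mathrm it\big(\sigma(s)-\sigma(-s)\big)-t^2\int_0^\infty\big(e^{-\mathrm itb}\sigma(s-b)+e^{\mathrm itb}\sigma(-s-b)\big)\,db .
$$
Set $s=v^\top z$, multiply by $T$ and take expectations. Since $\mathbb ET=0$,
$$
\frac1{2\sqrt d}\le2t\Lambda_*+4t^2\sqrt{\Lambda_*C_3}\le38d\sqrt{\Lambda_*C_3}.
$$
So $\Lambda_*$ is at least a constant times $d^{-11/2}$, and some $(v,b)$ has $|\Lambda(v,b)|\ge3d^{-6}$.

Moving $v$ by at most $2d^{-8}$ ensures $|v_2|\ge d^{-8}$. By (12), this changes $\Lambda$ by at most $2d^{-8}C_1\le d^{-6}$. Choose $a=\pm d^8$ with the sign of $\Lambda(v,b)$. Then $\mathbb E[T\Phi]\ge2d^2-C_1\ge1$. ∎

**Lemma 9 (Moment matching).** *There is a finitely supported distribution $\mathcal D$ on functions $F=\theta+\Phi$, with $|\theta|\le d^{23}$ and $\Phi\in\mathcal F$, such that*
$$
\mathbb E_{F\sim\mathcal D}\,\mathbb E_z\big[T(z)F(z)^j\big]=0\qquad\text{for all }T\in\mathcal T,\ 1\le j\le d .
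\tag{13}
$$

*Proof.* Condition (13) says that zero is a convex combination of certain vectors in a finite-dimensional space. Suppose it is not. By separation, there are $T_1,\dots,T_d\in\mathcal T$, not all zero, such that
$$
\sum_{j=1}^d\mathbb E\big[T_j(\theta+\Phi)^j\big]\le0\qquad\text{for all admissible }\theta,\Phi .
\tag{14}
$$
Consider the $\mathcal T$-valued polynomial $P(\theta)=\sum_j\theta^jT_j$. Its derivative is not identically zero. Rescale so that the maximum of $\|P'(\theta)\|_*$ over $|\theta|\le d^{23}$ equals $1$, and let $\theta_*$ attain it.

Markov's polynomial inequality states that $\sup|g'|\le(d^2/S)\sup|g|$ on $[-S,S]$ when $\deg g\le d$. It extends to polynomials with values in a normed space by applying linear functionals. Hence $\|P^{(j)}(\theta_*)\|_*\le d^{-21(j-1)}$ for $j\ge1$.

Choose $\Phi$ by Lemma 8(b) with $T=P'(\theta_*)$. Expand the left side of (14) at $\theta_*$. The term of order zero has mean zero, so Lemma 8 gives
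$$
\sum_{j=1}^d\frac{\mathbb E\big[P^{(j)}(\theta_*)\,\Phi^j\big]}{j!}\ge1-\sum_{j\ge2}d^{10j-21(j-1)}>0 .
$$
This contradicts (14). ∎

**The populations.** Choose a set $\mathcal U$ of $\lceil2^{d/50}\rceil$ matrices in $\mathbb R^{d\times2}$ with orthonormal columns, such that $\|U^\top V\|_{\mathrm{op}}\le1/2$ for distinct members. Such a set exists by a union bound. Indeed, for independent uniform choices, each of the four entries of $U^\top V$ exceeds $1/4$ in absolute value with probability at most $2e^{-d/32}$.

Put $\Theta=d^{24}$. In population $U$, a client independently draws $F\sim\mathcal D$ and $Z_c\sim N(0,1)$, and has
$$
y=f_c(x)=F(U^\top x)+\Theta Z_c .
$$
The shared neuron has direction $w_U=Ue_1$, bias $0$ and output weight $1$. The intercept is $\theta+\Theta Z_c$.

**Proof of (a).** We have $|F(z)|\le d^{23}+2d^8\|z\|$ and $\mathbb E\|z\|^{2j}=2^jj!$. Minkowski's inequality gives
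$$
\|F^j\|_2\le(\Theta/2)^j\sqrt{j!}\qquad(j\ge1).
\tag{15}
$$
In particular, $(\mathbb Ey^4)^{1/4}\le2^{1/4}\Theta/2+3^{1/4}\Theta\le B$. The personalized neuron has $L^2$ norm at most $d^8$, so Assumption 1 holds. Assumption 2 follows from $|v_2|\ge d^{-8}$.

Suppose Assumption 3 fails for a unit vector $u$. Then, with probability greater than $1-\gamma$, the sine of the angle between $Uv$ and $u$ is less than $\gamma$. Fix one such direction $v^0$ in the support, and a unit vector $n\in\mathbb R^2$ orthogonal to it. Then $|n^\top v|\le2\gamma$ with probability greater than $1-\gamma$, and $n_1^2=(v^0_2)^2\ge d^{-16}$.

Apply (13) with $j=1$ and $T=(n^\top z)^2-1$. This gives
$$
\varphi(0)\,n_1^2+\mathbb E_{\mathcal D}\big[a\varphi(b)(n^\top v)^2\big]=0 .
$$
Hence $d^{-16}\le d^8(4\gamma^2+\gamma)\le2d^{-17}$, a contradiction.

**Proof of (b).** Let $\mathbb P_U$ be the law of one observation from population $U$. The law of $y$ does not depend on $U$. Let $\mathbb P_0$ be the product of $N(0,I_d)$ with that law, and let $\mathbb Q=N(0,I_d)\otimes N(0,\Theta^2)$.

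Put $\bar F_j(z)=\mathbb E_{\mathcal D}F(z)^j$. The Hermite generating function gives
$$
L_U:=\frac{d\mathbb P_U}{d\mathbb Q}-\frac{d\mathbb P_0}{d\mathbb Q}=\sum_{j\ge1}G_j(U^\top x)\,H_j(y/\Theta),\qquad
G_j=\frac{\bar F_j-\mathbb E\bar F_j}{\Theta^j\sqrt{j!}} .
$$
By (15), $\|G_j\|_2\le2^{-j}$. So the series converges in $L^2(\mathbb Q)$, and $\|L_U\|_{\mathbb Q}\le1$.

By (13), for $j\le d$ the function $G_j$ has no Hermite components of degree at most $d$. For $U\ne V$, conditioning a function of $U^\top x$ on $V^\top x$ preserves Hermite degree, and has norm at most $2^{-\ell}$ in degree $\ell$. This is seen in coordinates given by the singular vectors of $U^\top V$. Therefore
$$
|\langle L_U,L_V\rangle_{\mathbb Q}|\le2^{-d-1}\sum_{j\le d}4^{-j}+\sum_{j>d}4^{-j}\le2^{-d}.
$$

Fix a query. Suppose its expectations under $\mathbb P_U$ and $\mathbb P_0$ differ by more than $\zeta$ for $n$ populations. The query has $L^2(\mathbb Q)$ norm at most one. Summing over these populations with suitable signs,
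$$
n^2\zeta^2\le\Big\|\sum\pm L_U\Big\|_{\mathbb Q}^2\le n+n^22^{-d}\le2n .
$$
Thus $n\le2/\zeta^2$.

Let the oracle return the expectation under $\mathbb P_0$ whenever that answer is valid, and the true expectation otherwise. Fix the algorithm's randomness, and consider the run in which all answers come from $\mathbb P_0$. The actual run agrees with it for all but at most $2q/\zeta^2$ populations.

Since $\|w_U\pm w_V\|\ge1$ for $U\ne V$, each of the at most $J$ outputs of this run succeeds for at most one population. Averaging over the population and the algorithm's randomness proves (b).

**Proof of (c).** Use the statistic (4) with the parameters (7) and $\varepsilon=\gamma/10$. Under population $V$, Lemma 7 and (9) give $|\mu(w_V,0)-1|\le\eta$. For $U\ne V$, the vector $w_U$ has distance at least $\sqrt3/2$ from the range of $V$, so $|\mu(w_U,0)|\le\eta$.

Each $\mu(w_U,0)$ is the mean of a one-observation statistic with variance $\mathrm{poly}(d)$. Since $\log|\mathcal U|=O(d)$, median-of-means estimates all of them within $1/4$ from $\mathrm{poly}(d)$ clients, with probability at least $0.99$. The largest estimate identifies $V$. ∎
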